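# Optimizing the architecture of diffusion-limited media, with applications to porous electrodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The charge that a diffusion-limited medium accepts before a deadline depends on the applied current and on how its volume is divided between transport and storage. We optimize both together. The medium is built from a conductor that stores nothing, a host with a smooth isotherm of positive slope, and impermeable walls. A single potential drives transport, and neither the feature size nor the current is restricted. For smooth domains in two or more dimensions, fed through entire boundary components, we prove that the supremum of the transferred charge equals the minimum of an explicit time-independent functional. The upper bound holds for any dissipative kinetics. With fast kinetics, it is approached by unbranched, insulated channels that each feed one small pocket of host. We evaluate the optimum for slabs and convex bodies. In a thick slab with a linear isotherm and fast kinetics, it exceeds the constant-current capacity of the best straight pores by 34%. Current control alone gives 27%, and architecture alone, with an equipotential inlet, gives at most 13%. For nonlinear isotherms, the advantage over graded media can be arbitrarily large.

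## I. Introduction

Materials that store charge, mass, or heat well often transport it poorly. Battery electrodes are therefore threaded with electrolyte-filled pores [1], and thermal stores with metal fins [2, 3]. Any volume given to transport is lost to storage, and the best compromise depends on the time available for charging.

For a fixed medium, the remaining freedom is the current. Optimal currents typically take their largest value until a constraint is met and then follow that constraint [4]. Mannattil and Mahadevan [5] solved this problem for diffusion with a limit on the boundary concentration. In a homogeneous half-line, they found that control raises the capacity by at most $4/\pi-1\approx27\%$ over constant current, or shortens charging by at most 38%. They proposed changes of geometry and transport properties as a next step. Here we take up the general form of that question: how much charge can be transferred in a given time if the internal architecture and the current are both free?

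Many particular architectures have been examined. These include graded [6], vascular [7], and topology-optimized [8] electrodes, tree-shaped fins [2, 3], and uniform composites with an optimized volume fraction [9]. Such studies identify good designs, but do not bound the performance of all others.

Exact results mostly concern steady transport. They cover tapered fins [10], minimax descriptions of optimal composites [11, 12], and conductors arranged along transport rays [13]. Yan, Wang, and Sigmund [14] found that lamellar needles outperform trees in steady conduction. For the transient heat equation, the two-phase design problem has been relaxed by homogenization and related to its steady limit [15]. The relaxed problem still contains the time-dependent state equation.

In this paper, we solve the joint problem of architecture and control for a conductor, a host, and impermeable walls. The optimal charge is the minimum of a static functional of one scalar field. The optimum is approached by giving each small piece of host its own tapered channel, so branching is never needed. For a thick slab with a linear isotherm, no architecture improves on the best optimally driven straight pores by more than about 5.2%, and this bound is sharp. No analogous bound holds uniformly over nonlinear isotherms.

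These results concern transport by a single potential. Minimum feature sizes, slow reactions, and slow diffusion inside the host leave the upper bound valid, but may prevent a real device from approaching it.

Section II formulates the problem and states the main theorem. Section III applies it to thick electrodes, and Sec. IV concludes. Appendices A and B prove the upper and lower bounds, and Appendix C derives the explicit results.

## II. Optimal architectures

### A. Diffusion in structured media

Let $\Omega$ be a smooth, bounded, connected domain in $\mathbb R^d$ with $d\ge2$, or a laterally periodic slab $0<x<L$. Material enters through an inlet $\Gamma$, which is a nonempty union of components of $\partial\Omega$. For a slab, we take $\Gamma$ to be the face $x=0$. The rest of the boundary is sealed.

Transport is driven by a potential $\mu$, such as a concentration, an electrolyte potential, or a temperature. We normalize it so that $\mu=0$ is in equilibrium with the empty host and $\mu=1$ is the largest permitted value. The pure conductor carries a flux $-\sigma\nabla\mu$. The host stores $\rho\theta$ per unit volume, where $\theta\in[0,1]$ is its filling fraction. Its isotherm $\mu=M(\theta)$ is smooth on $[0,1]$, with

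$$M(0)=0,\qquad M(1)=1,\qquad M'>0.$$

We measure time in units of the deadline $T$ and length in units of $(\sigma T/\rho)^{1/2}$. Areal capacities are then in units of $(\sigma\rho T)^{1/2}$.

A *design* consists of an open set $\omega\subset\Omega$, whose complement is impermeable, and two measurable fields on $\omega$. These are the host fraction $m$ and a symmetric conductivity matrix $K$, with

$$0\le m\le1,\qquad 0\le K\le(1-m)\,\mathrm{Id}.\tag{2.1}$$

This class includes resolved channel networks of any topology, as well as porous regions of any porosity, tortuosity, and anisotropy.

Conservation of material gives

$$m\,\partial_t\theta=\nabla\cdot(K\nabla\mu),\qquad\theta(\cdot,0)=0,\tag{2.2}$$

with no flux through $\partial\omega\setminus\Gamma$. A *process* is a solution of Eq. (2.2), in the weak sense specified in Appendix A, that satisfies

$$\mu\le1,\qquad m\,[\mu-M(\theta)]\,\partial_t\theta\ge0.\tag{2.3}$$

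The first condition is the concentration constraint. The second says that exchange with the host runs downhill, and it permits any dissipative rate law. Fast kinetics corresponds to *local equilibrium*, $\mu=M(\theta)$ wherever $m>0$.

The inlet current is otherwise arbitrary. It may be pulsed, reversed, or distributed unevenly over $\Gamma$. We seek

$$Q^{\rm opt}=\sup\int_\omega m\,\theta(\cdot,1),\tag{2.4}$$

where the supremum runs over all designs and all processes.

### B. Unshared channels for optimal uptake

Consider first a well-mixed pocket of host in local equilibrium, joined by its own channel to an inlet held at $\mu=1$. If the channel conductance per unit volume of host is $a$, then $\partial_t\theta=a[1-M(\theta)]$. Hence $\theta(t)=f(at)$, where

$$f=\psi^{-1},\qquad\psi(\theta)=\int_0^\theta\frac{d\theta'}{1-M(\theta')}.\tag{2.5}$$

A pricing argument suggests how to divide the available space. Suppose that volume costs $p(x)$. A channel of cross-section $w$ has resistance $\int dl/w$ and cost $\int pw\,dl$. By the Cauchy–Schwarz inequality, the cheapest channel of unit conductance costs $G^2$, where $G$ is the least value of $\int\sqrt p\,dl$ along paths from the inlet. A unit volume of host then yields the net return

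$$\varphi(G)=\sup_{a\ge0}\,[f(a)-aG^2]=\int_0^1d\theta\left[1-\frac{G^2}{1-M(\theta)}\right]_+ .\tag{2.6}$$

For $0<G\le1$, the maximizing conductance $a(G)$ satisfies

$$1-M\big(f(a(G))\big)=G^2,\qquad\varphi'(G)=-2G\,a(G).\tag{2.7}$$

It decreases with $G$, vanishes at $G=1$, and diverges logarithmically at $G=0$. For the linear isotherm $M(\theta)=\theta$,

$$a(G)=-\ln G^2,\qquad\varphi(G)=1-G^2+G^2\ln G^2.\tag{2.8}$$

A unit of space is thus worth $p=|\nabla G|^2$ as conductor and $\varphi(G)$ as host. This argument is only a heuristic, since it ignores shared channels and time-dependent driving. Our main result is that its answer is exact.

**Theorem 1.** *Let $\mathcal G$ be the set of $G\in H^1(\Omega)$ with $0\le G\le1$ and $G=0$ on $\Gamma$. Under the assumptions of Sec. II A,*

$$Q^{\rm opt}=\min_{G\in\mathcal G}\mathcal J[G],\qquad\mathcal J[G]=\int_\Omega\max\big\{|\nabla G|^2,\ \varphi(G)\big\}.\tag{2.9}$$

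*The supremum is approached, in local equilibrium and with $\mu=1$ at the inlet, by designs made of finitely many mutually insulated cells. Each cell is an unbranched channel of pure conductor that ends in a small pocket of porous host.*

Every trial field $G$ therefore bounds all architectures and protocols at once. The minimization is convex in the variable $G^2$.

The proof in Appendix A also indicates why sharing is wasteful. One of its inequalities is tight only if $1-\mu$ stays proportional to $G$ along each conducting path. Another is tight only if $1-M(\theta)=G^2$ in the host at the deadline. Two pockets at different values of $G$ cannot meet both conditions if they draw on the same channel.

## III. Fast charging of thick electrodes

### A. Slabs and convex bodies

Let $g(r)$ be the increasing solution of

$$g'=\sqrt{\varphi(g)},\qquad g(0)=0.\tag{3.1}$$

Because $\varphi$ vanishes quadratically at $G=1$, we have $g<1$ and $g(\infty)=1$.

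**Theorem 2.** *If $\Omega$ is a slab, or a smooth convex body with $\Gamma=\partial\Omega$, then*

$$Q^{\rm opt}=\int_\Omega\varphi\big(g(\operatorname{dist}(x,\Gamma))\big).\tag{3.2}$$

*The optimal areal capacity of a slab is therefore $\int_0^{g(L)}dG\,\sqrt{\varphi(G)}$. As $L\to\infty$, it increases to*

$$\kappa=\int_0^1dG\,\sqrt{\varphi(G)}.\tag{3.3}$$

Since $\varphi(G)\le1-G^2$, we have $\kappa\le\pi/4$ for every isotherm.

For a slab, the construction of Appendix B can be applied directly with $G=g(x)$ and the conductor fraction

$$\varepsilon(x)=\frac12\left[1-\frac{\varphi(g(L))}{\varphi(g(x))}\right].\tag{3.4}$$

The host at depth $x$ is fed with conductance $a(g(x))$ per unit volume. In a thick slab, $\varepsilon\to1/2$ at each fixed depth.

### B. Capacity gains over straight pores

We now take a linear isotherm and local equilibrium. Uniform straight pores of volume fraction $\varepsilon$ form a homogeneous medium with $K=\varepsilon$ and $m=1-\varepsilon$. By the half-line results of Ref. [5], its areal capacity is $\tfrac12\sqrt{\pi\varepsilon(1-\varepsilon)}$ at constant current, and $4/\pi$ times larger under optimal control. Both values peak at $\varepsilon=1/2$.

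The joint optimum is, by quadrature,

$$\kappa=\int_0^1dG\,\sqrt{1-G^2+G^2\ln G^2}\approx0.5936.\tag{3.5}$$

To separate the effect of architecture from that of control, we also bound what any architecture achieves at constant current.

**Proposition 3.** *Consider a slab with a linear isotherm, local equilibrium, and a spatially uniform inlet potential. Suppose that $\omega$ consists of finitely many Lipschitz cells with faces on the inlet, and that $K$ is uniformly positive. Then a constant current gives an areal capacity of at most $1/2$.*

The capacities of a thick slab, in units of $(\sigma\rho T)^{1/2}$, are as follows.

| | Constant current | Optimal current |
|---|---|---|
| Best straight pores | $\sqrt\pi/4\approx0.443$ | $1/\sqrt\pi\approx0.564$ |
| Best architecture | at most $0.5$ | $\kappa\approx0.594$ |

Architecture alone gains at most $2/\sqrt\pi-1\approx13\%$, which is less than control alone. We do not claim that this figure is sharp. Together they gain exactly $4\kappa/\sqrt\pi-1\approx34\%$. Since all capacities scale as $\sqrt T$, the largest reduction in charging time is $1-\pi/(16\kappa^2)\approx44\%$.

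The joint optimum needs only a moderate current. By Appendix B, it can be approached with $0\le j(t)\le j_0$ for any limit

$$j_0>\frac12\int_0^1dG\,\frac{a(G)}{\sqrt{\varphi(G)}}\approx1.38,\tag{3.6}$$

which is about 2.3 times the mean current. In a homogeneous medium, the optimum is approached only as $j_0\to\infty$ [5].

The upper bound also covers any finite set of linear materials that both conduct and store, with coefficients $(\sigma_i,\rho_i)$. Let $(\sigma_0,\rho_0)$ maximize the product $\sigma\rho$ over their convex hull, and suppose that this product is positive. First-order optimality gives $\sigma_i/\sigma_0+\rho_i/\rho_0\le2$. Every arrangement of these materials therefore satisfies Eq. (2.1) with $\sigma=2\sigma_0$ and $\rho=2\rho_0$. Its areal capacity is at most

$$\sqrt\pi\,\kappa\approx1.052$$

times that of the optimally driven homogeneous half-space with coefficients $(\sigma_0,\rho_0)$.

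### C. Nonlinear hosts and graded media

Porous-electrode theory usually assigns a single potential to each depth [1]. Accordingly, we call a slab *graded* if it has no walls, is in local equilibrium, and has $m$, $K$, and $\mu$ independent of the lateral coordinates, with $m$ and $K$ uniformly positive.

Let $\mathcal S$ be the sorptivity [16] of the isotherm. This is the uptake at $t=1$ of the similarity solution of $\partial_t\theta=\partial_x^2M(\theta)$ on an initially empty half-line with $\theta(0,t)=1$.

**Proposition 4.** *Under any protocol, a graded slab has areal capacity at most $\mathcal S/2$, which is the value for semi-infinite straight pores with $\varepsilon=1/2$. For the isotherms*

$$M(\theta)=\frac{\theta}{\theta+\nu(1-\theta)},\qquad0<\nu<\tfrac14,\tag{3.7}$$

*the optimal architecture exceeds this value, in the thick limit, by the factor*

$$\frac{2\kappa}{\mathcal S}\ge\sqrt{\frac{1-\nu}{48}}\;\frac{\ln[1/(4\nu)]}{\sqrt{\ln(1/\nu)}}.\tag{3.8}$$

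*This factor diverges as $\nu\to0$.*

Such a host holds most of its capacity at potentials very close to the limit. In a shared pore, the flux bound for deeper layers lowers the potential enough to keep the shallow layers from filling. Separate channels remove this interference without changing the porosity.

## IV. Conclusions

We have determined the largest charge that a medium made of conductor, host, and walls can accept in a prescribed time when its architecture and current are both free. The answer is a static variational principle, which can be solved in closed form for slabs and convex bodies.

For linear storage in a thick electrode, straight pores at the right porosity are nearly optimal, and current control is worth more than any further change of architecture. For strongly nonlinear storage, the connectivity of the pores can matter by an arbitrarily large factor. A model with one potential at each depth cannot capture this effect.

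The optimal architecture at constant current remains open. So does the loss caused by a minimum feature size, since our designs approach the optimum only as their channels become arbitrarily fine.

## Appendix A: Upper bound for all designs and protocols

We require $\theta$ to be continuous in time with values in $L^2(m\,dx)$. On compact time intervals that avoid finitely many instants, we require $\mu\in L^2(dt;H^1(\omega))$ and $\partial_t\theta\in L^2(m\,dx\,dt)$. Equation (2.2) means that, for almost every $t$,

$$\int_\omega m\,\partial_t\theta\;v=-\int_\omega K\nabla\mu\cdot\nabla v\tag{A1}$$

for all $v\in H^1(\omega)$ that vanish near $\Gamma$.

The argument uses the test function of Picone's identity [17], which also underlies the classical logarithmic estimates for linear parabolic equations [18]. Let $G\in\mathcal G$ be Lipschitz and vanish near $\Gamma$. For $\eta>0$, put $S=1+\eta-\mu\ge\eta$ and take $v=G^2/S$. With $q=\nabla G-G\nabla S/S$, Eq. (A1) becomes

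$$\int_\omega mG^2\frac{\partial_t\theta}{S}=\int_\omega\big(K\nabla G\cdot\nabla G-Kq\cdot q\big)\le\int_\omega(1-m)|\nabla G|^2.\tag{A2}$$

For either sign of $\partial_t\theta$, Eq. (2.3) gives

$$\frac{m\,\partial_t\theta}{1+\eta-\mu}\ge\frac{m\,\partial_t\theta}{1+\eta-M(\theta)}.$$

The right side is a time derivative. We integrate over $0<t<1$, using continuity at the exceptional instants, and let $\eta\to0$ by monotone convergence. This yields

$$\int_\omega mG^2\,\psi(\theta(\cdot,1))\le\int_\omega(1-m)|\nabla G|^2.\tag{A3}$$

Equation (2.6) says that $\theta\le\varphi(G)+G^2\psi(\theta)$. Therefore

$$\int_\omega m\,\theta(\cdot,1)\le\int_\omega\big[m\,\varphi(G)+(1-m)|\nabla G|^2\big]\le\mathcal J[G].\tag{A4}$$

The chosen fields are $H^1$-dense in $\mathcal G$, and $\mathcal J$ is continuous in that norm. Hence $Q^{\rm opt}\le\inf_{\mathcal G}\mathcal J$.

## Appendix B: Construction of nearly optimal designs

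### 1. Reduction to a smooth conductor fraction

For $\varepsilon\in C^\infty(\overline\Omega)$ with $0<\varepsilon<1$ on $\overline\Omega$, define

$$\mathcal L[\varepsilon,G]=\int_\Omega\big[\varepsilon|\nabla G|^2+(1-\varepsilon)\varphi(G)\big].\tag{B1}$$

This functional is affine in $\varepsilon$, and its supremum over $\varepsilon$ is $\mathcal J[G]$.

Regard it as a function of $w=G^2$ on the convex set $\{G^2:G\in\mathcal G\}\subset L^2$. The gradient term is convex in $w$ [19, Theorem 7.8]. The second term is convex because Eq. (2.6) is a supremum of affine functions of $w$. For each $\varepsilon$, the sublevel sets are compact, by Rellich's theorem and weak lower semicontinuity.

We use the following minimax theorem [20, Sec. 6.2]. Suppose that a function on a product of convex sets is concave in the first variable, and convex with compact sublevel sets in the second. Then its sup–min equals its min–sup. Thus

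$$\sup_\varepsilon\,\min_{G\in\mathcal G}\mathcal L[\varepsilon,G]=\min_{G\in\mathcal G}\mathcal J[G].\tag{B2}$$

It suffices to fix $\varepsilon$, let $G$ minimize $\mathcal L[\varepsilon,\cdot]$, and construct designs whose uptake is at least $\mathcal L[\varepsilon,G]$ in the limit.

Extend $\varphi$ evenly, and by zero outside $[-1,1]$, to a $C^1$ function. Replacing $G$ by $\min(|G|,1)$ does not increase $\mathcal L$, so $G$ is also a minimizer without the constraint $0\le G\le1$. It therefore solves

$$-\nabla\cdot(\varepsilon\nabla G)=(1-\varepsilon)\,G\,a(G),\tag{B3}$$

with $G=0$ on $\Gamma$ and $\partial_nG=0$ on the remaining boundary. The function $Ga(G)$ is Hölder continuous, so $G\in C^2(\overline\Omega)$ by elliptic regularity [21]. Multiplying Eq. (B3) by $G$, integrating, and using Eq. (2.6), we obtain

$$\mathcal L[\varepsilon,G]=\int_\Omega(1-\varepsilon)\,f(a(G)).\tag{B4}$$

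Here we have used that $G>0$ in $\Omega$. To see this, note that $\varphi(G)\le1-G^2a(G)$ and $a(0^+)=\infty$. Small multiples of any nonzero field in $\mathcal G$ thus have a lower value of $\mathcal L$ than the zero field, so $G\not\equiv0$. The strong maximum principle and Hopf's lemma then give $G>0$ on $\overline\Omega\setminus\Gamma$ and $\nabla G\ne0$ on $\Gamma$.

Almost every point with $G<1$ is joined to $\Gamma$ by a gradient line of $G$. Indeed, $G$ decreases along the flow of $-\varepsilon\nabla G$, which is tangent to the sealed boundary. By Eq. (B3), this flow expands volume at a uniformly positive rate on each set $\{s_-\le G\le s_+\}$ with $0<s_-<s_+<1$. Since $\Omega$ has finite volume, the points that remain there forever form a null set. For small $s_-$, there are no critical points in $\{G\le s_-\}$, so all the other orbits reach $\Gamma$.

The rest of the construction uses only Eq. (B3) and these gradient lines. It therefore also applies to $G=g(x)$ in a slab, with $\varepsilon$ from Eq. (3.4) or with $\varepsilon=1/2$. Both choices satisfy Eq. (B3), because $g''=-g\,a(g)$.

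### 2. Channels and pockets

Define coordinates $X(s,y)$ by

$$\partial_sX=\frac{\nabla G}{|\nabla G|^2},\qquad X(0,y)=y\in\Gamma.$$

Then $G(X)=s$, and $X$ is a $C^1$ diffeomorphism onto almost all of $\{G<1\}$. Put $h=1/|\nabla G|$, and let $A\,ds\,dy$ be the volume element. In these coordinates, Eq. (B3) reads

$$\partial_sI=-(1-\varepsilon)A\,s\,a(s),\qquad I=\varepsilon A/h^2>0.\tag{B5}$$

The domain of $X$ is relatively open. We can thus capture all but an arbitrarily small part of the integral in Eq. (B4) with finitely many boxes $[s_-,s_+]\times Y$. Here the $Y$ are nonoverlapping closed coordinate cubes in $\Gamma$, $0<s_-<s_+<1$, and $X$ is defined on $[0,s_+]\times Y$. Fix these boxes. Below, constants $C$ and errors $o(1)$ are uniform over them as $\delta\to0$.

Divide each $Y$ into cubes of side $\delta$, discarding any remainder. In the tube above a cube with lower corner $y^0$, let $\varepsilon(s)$, $A(s)$, $h(s)$, and $I(s)$ denote the values on the line $y=y^0$. Write $y=(y_1,y')$, and set

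$$\xi=\frac{y_1-y_1^0}{\delta}\in(0,1),\qquad\zeta=\frac{\xi\,I(s)}{\varepsilon(s)}.$$

The volume element becomes $[1+o(1)]\,\delta\,h^2\,ds\,d\zeta\,dy'$.

Let $s_i=i\delta$. For each interval $[s_i,s_{i+1}]\subset[s_-,s_+]$, define a cell as the union of two parts:

$$\begin{aligned}
\text{channel:}&\quad0<s\le s_i,&&I(s_{i+1})<\zeta<I(s_i),&&m=0,\ K=1;\\
\text{pocket:}&\quad s_i<s<s_{i+1},&&\zeta>I(s_{i+1}),\ \xi<1,&&m=1-\sqrt\delta,\ K=\sqrt\delta.
\end{aligned}\tag{B6}$$

Because $I$ decreases, the channels lie in $\xi<\varepsilon$, and the cells are disjoint open sets. Their union $\omega$ is a design. The walls can be given positive thickness by trimming each part by a vanishing fraction, without affecting the estimates.

Fix one cell. By Eq. (B5), its pocket volume $V$ and the quantity $W=\delta^{d-1}[I(s_i)-I(s_{i+1})]$ satisfy

$$V=[1+o(1)]\,\delta^d(1-\varepsilon)A,\qquad W=[1+o(1)]\,V s_i\,a(s_i).\tag{B7}$$

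Let $\mathcal V$ be the space of $H^1$ functions on the cell that vanish at the inlet. Write $\mathcal E(u,v)=\int K\nabla u\cdot\nabla v$ and $\mathcal E(v)=\mathcal E(v,v)$, and denote pocket averages by $\langle\cdot\rangle$. The pocket is uniformly bi-Lipschitz to a cube of side $\delta$. Poincaré's inequality therefore gives

$$V\big\langle(v-\langle v\rangle)^2\big\rangle\le C\delta^{3/2}\,\mathcal E(v).\tag{B8}$$

Next, continue the channel into the pocket as the strip $I(s_{i+1})<\zeta<I(s_i)$. This strip lies in $\xi<1$ for small $\delta$, and its volume is comparable to $\delta W$. Curves of fixed $(\zeta,y')$, parametrized by $s$, have speed $[1+o(1)]h$. For $v\in\mathcal V$ and a point of the strip, the Cauchy–Schwarz inequality along such a curve gives

$$v^2\le[1+o(1)]\,\big(s_i+\sqrt\delta\big)\int_0^{s_{i+1}}ds\,h^2K|\nabla v|^2.$$

Integrate this with respect to $\delta\,d\zeta\,dy'$, whose total mass is $W$. The strip average of $v^2$ is then at most $[s_i+o(1)]\,\mathcal E(v)/W$.

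By Eq. (B8), the strip average of $(v-\langle v\rangle)^2$ is at most $C\sqrt\delta\,\mathcal E(v)/W$. The triangle inequality gives $\langle v\rangle^2\le[s_i+o(1)]\,\mathcal E(v)/W$. Combining this with Eqs. (B7) and (B8), we obtain

$$\mathcal E(v)\ge\lambda\,mV\langle v^2\rangle,\qquad\lambda=a(s_i)-o(1),\tag{B9}$$

where $m$ now denotes the host fraction in the pocket.

### 3. Filling of a cell

Impose local equilibrium with $\mu=1$ at the inlet, and put $S=1-\mu$. In the channel, $S$ is the energy-minimizing extension of its values in the pocket. What remains is a uniformly parabolic problem on the pocket, whose initial state $S=1$ has finite energy.

Extend $M$ linearly outside $[0,1]$. The standard Galerkin argument, with the estimate obtained by testing against $\partial_tS$, gives a solution with $S\in L^\infty(dt;\mathcal V)$ and $\partial_t\theta\in L^2$. It satisfies

$$mV\langle v\,\partial_t\theta\rangle=\mathcal E(S,v),\qquad v\in\mathcal V.\tag{B10}$$

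Testing with the parts of $S$ outside $[0,1]$ shows that $0\le S\le1$. This solution is therefore a process.

Define

$$B(\theta)=\int_\theta^1d\theta'\,[1-M(\theta')],\qquad E(t)=\langle B(\theta)\rangle.\tag{B11}$$

Taking $v=S$ gives $mVE'=-\mathcal E(S)$. Let $r(t)$ be the standard deviation of $S$ over the pocket. Since $0\le E\le1$, Eqs. (B8) and (B9) imply

$$E'\le-\lambda\langle S^2\rangle,\qquad\int_0^1dt\,r^2\le C\delta^{3/2}.$$

Write $S^2=H(B)$ in the pocket. Then $H'=2M'$, so $H$ is increasing and Lipschitz. Moreover, $B$ is a Lipschitz function of $S$. It follows that $\langle S^2\rangle\ge H(E)-Cr$, and so

$$E'\le-\lambda H(E)+Cr.$$

The function $e(t)=B(f(\lambda t))$ solves $e'=-\lambda H(e)$ with $e(0)=E(0)$. Because $H$ increases, $(E-e)_+'\le Cr$. Hence $E(1)\le e(1)+C\delta^{3/4}$. As $B$ is convex and strictly decreasing, Jensen's inequality gives

$$\langle\theta(\cdot,1)\rangle\ge f(a(s_i))-o(1).\tag{B12}$$

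Multiply by $mV$ and sum over the cells. By Eq. (B7), the result is a Riemann sum for the integral in Eq. (B4) over the chosen boxes. Letting $\delta\to0$ and then enlarging the boxes gives $Q^{\rm opt}\ge\mathcal L[\varepsilon,G]$. Together with Eq. (B2) and Appendix A, this proves Theorem 1. ∎

Finally, we bound the current. Let $\chi$ minimize $\mathcal E$ among functions in $\mathcal V$ that are at least $1$ on the pocket. Then $\chi=1$ there, and $\mathcal E(v,\chi)\ge0$ whenever $v\in\mathcal V$ is nonnegative on the pocket. By Eq. (B10), the current into the cell is $\mathcal E(S,\chi)$. Taking $v=S$ and $v=\chi-S$, we find

$$0\le\mathcal E(S,\chi)\le\mathcal E(\chi)\le\mathcal E\big(\min(G/s_i,1)\big)=[1+o(1)]\,V a(s_i).$$

The total current thus lies between $0$ and $\int_\Omega(1-\varepsilon)a(G)+o(1)$. With $\varepsilon=1/2$ and $G=g(x)$, this gives Eq. (3.6). The corresponding areal uptake tends to $\tfrac12\int_0^\infty dx\,[\varphi(g)+g'^2]=\kappa$ as $L\to\infty$.

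## Appendix C: Explicit optima and benchmarks

### 1. Slabs and convex bodies

Let $G:[0,R]\to[0,1]$ be Lipschitz, with $G(0)=0$. Write its maximum as $g(r_0)$, allowing $r_0=\infty$, and put $\varphi_0=\varphi(g(r_0))$. Considering separately the cases $|G'|\le\sqrt\varphi$ and $|G'|\ge\sqrt\varphi$, we find

$$\max\{G'^2,\varphi(G)\}\ge\varphi_0+|G'|\,\frac{\varphi(G)-\varphi_0}{\sqrt{\varphi(G)}},$$

where the quotient is read as zero if $\varphi(G)=0$. The function $G$ takes every value between $0$ and $g(r_0)$. Changing variables with Eq. (3.1) therefore gives

$$\int_0^Rdr\,\max\{G'^2,\varphi(G)\}\ge R\varphi_0+\int_0^{r_0}dr\,[\varphi(g)-\varphi_0]\ge\int_0^Rdr\,\varphi(g).\tag{C1}$$

The last step holds because $\varphi(g(r))-\varphi_0$ changes from positive to negative at $r_0$.

Up to a null set, a smooth convex body is swept out by its inward normals, each followed to the cut locus. The Jacobian is $\prod_i(1-k_ir)$, where the $k_i\ge0$ are the principal curvatures. It is nonincreasing in $r$, and it is constant for a slab. Such a weight is a positive superposition of indicator functions of intervals $[0,R]$.

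Applying Eq. (C1) on each normal shows that $\mathcal J[G]$ is at least the right side of Eq. (3.2). This holds for Lipschitz fields and hence, by density, on all of $\mathcal G$. Equality holds for $G=g(\operatorname{dist}(\cdot,\Gamma))$, which proves Theorem 2. ∎

### 2. Constant currents

We may assume that $m\not\equiv0$. Consider the functions $v\in H^1(\omega)$ that take a constant value $v_\Gamma$ on the inlet, with the inner product

$$(u,v)=\int_\omega\big(K\nabla u\cdot\nabla v+m\,uv\big).$$

Write $\int m\,uv=(Pu,v)$ and $v_\Gamma=(\gamma,v)$. The operator $P$ is self-adjoint, with $0\le P\le1$. For a constant total current $j>0$, the diffusion equation is

$$P\,\partial_t\mu+(1-P)\mu=j\gamma,\qquad P\mu(0)=0.$$

By the spectral theorem, $\mu(1)=jF(P)\gamma$, where

$$F(b)=\frac{1-e^{-(1-b)/b}}{1-b},\qquad F(0)=F(1)=1.$$

We have $F\ge1$, because $e^{1/b-1}\ge1/b$. The constraint at the deadline then gives

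$$1\ge\mu_\Gamma(1)\ge j\,(\gamma,\gamma)\ge\frac{j\,v_\Gamma^2}{(v,v)}$$

for every $v\ne0$. For $v=e^{-x}$, Eq. (2.1) gives $(v,v)\le|\Gamma|/2$. Hence $j/|\Gamma|\le1/2$, which proves Proposition 3. ∎

### 3. Graded media

In the coordinate $z=\int_0^x m\,dx'$, a graded slab obeys $\partial_t\theta=\partial_z(k\,\partial_z\mu)$ on an interval $(0,Z)$, with $k=mK_{xx}\le1/4$. The stored amount $N=\int_z^Z\theta\,dz'$ satisfies $\partial_tN=-k\,\partial_z\mu$.

Let bars denote the similarity solution on the half-line with $k=1/4$. For this solution, $\partial_t\bar N\ge0$ and $\bar N(0,1)=\mathcal S/2$. The difference $w=N-\bar N$ obeys

$$k^{-1}\partial_tw\le-\partial_z(\mu-\bar\mu),\qquad\partial_zw=-(\theta-\bar\theta),\qquad w(Z,t)\le0.$$

Multiplying by $w_+$ and integrating by parts, we obtain

$$\frac{d}{dt}\int_0^Zdz\,\frac{w_+^2}{2k}\le(\mu-1)\,w_+\Big|_{z=0}-\int_{\{w>0\}}dz\,[M(\theta)-M(\bar\theta)](\theta-\bar\theta)\le0.$$

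Since $w$ vanishes initially, $w\le0$ at all times. The areal capacity is thus at most $\mathcal S/2$.

To estimate $\mathcal S$, take the similarity solution with $k=1$ at $t=1$. Self-similarity gives $-\partial_z\mu=\partial_tN=(N+z\theta)/2\ge N/2$. With $B$ from Eq. (B11),

$$B(0)=\int_0^1\theta\,dM(\theta)=-\int_0^\infty dz\,\theta\,\partial_z\mu\ge\frac12\int_0^\infty dz\,\theta N=\frac{\mathcal S^2}{4}.\tag{C2}$$

For the isotherm in Eq. (3.7), $1-M\le\nu/[\nu+(1-\nu)\theta]$. Hence $B(0)\le\nu\ln(1/\nu)/(1-\nu)$.

To estimate $\kappa$, keep only the part of the integral in Eq. (2.6) where $1-M\ge2G^2$. For $\nu\le G^2\le1/4$, this gives

$$\varphi(G)\ge\frac12\,\frac{\nu(1-2G^2)}{2G^2+\nu(1-2G^2)}\ge\frac{\nu}{12G^2}.$$

It follows that $\kappa\ge\sqrt{\nu/48}\,\ln[1/(4\nu)]$. Combined with Eq. (C2), this yields Eq. (3.8) and proves Proposition 4. ∎
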